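# Removing the Optimizer's Curse under Arbitrary Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

A decision chosen by optimizing noisy estimates tends to look better than it is. When each of $d$ objective coefficients has been observed only a few times, there is no test set to spare, and the known corrections are guaranteed to work only if the problem is weakly coupled or its solution is stable. We show that no such structure is needed. Given any $K$ policies as black boxes, our algorithm estimates the true payoff of every decision they make, from the same data they used to make it. Payoffs are on the scale of $d$, and the largest error has expectation $O(d^{7/8}\log^{1/4}(Kd))$. The algorithm adapts the debiasing procedure that Globus-Harris, Gupta, Kearns, and Roth use to ensemble models. We also prove that under Gaussian noise, worst-case error $o(d)$ is achievable if and only if $\log K=o(\sqrt d)$, and that a single policy can force error $\Omega(d^{5/6})$.

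## 1 Introduction

Large optimization problems are often assembled from many poorly known numbers. A retailer choosing an assortment may have a few sales records for each of a million products. A carrier designing a network may have a few cost observations for each link. In both cases a *policy* turns the data into a feasible decision, usually by optimizing an estimated objective. The optimizer favors coefficients whose errors happen to be favorable, so the estimated payoff overstates the true one. This is the *optimizer's curse* (Smith and Winkler, 2006).

Suppose now that we want to know what the decision is really worth, or which of several policies made the best one. Gupta and Rusmevichientong (2021) formalized this setting as the *small-data, large-scale* regime, in which the dimension grows but the information per coefficient does not. They showed that ordinary cross-validation can fail there, since withholding data changes the problem. They and Gupta, Huang, and Rusmevichientong (2024) developed corrections whose errors vanish under structural assumptions, such as having few constraints that link the coordinates. To our knowledge, it has remained open whether vanishing error is possible for strongly coupled problems, in which a tiny change to the data can replace the entire solution. In this paper we show that it is, for every feasible region and every policy.

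### 1.1 Our Results

An action $a\in\Omega\subseteq[-1,1]^d$ has payoff $a\cdot\mu$, where $\mu$ is unknown. The dataset $D$ is either one Gaussian observation of $\mu$, or a Poisson number of bounded observations of each coordinate. We are given arbitrary policies $\pi_1,\dots,\pi_K$. Let $L=\ln(2Kd)$. For any tolerance $\alpha\in(0,1]$, our algorithm computes a prediction $h$ of $\mu$ such that

$$
\Pr\Big[\max_k\big|\pi_k(D)\cdot(h-\mu)\big|>\alpha d\Big]=O\Big(\frac{L}{\alpha^4\sqrt d}\Big).
$$

Tuning $\alpha$ gives expected error $O(d^{7/8}L^{1/4})$. Following the policy that $h$ rates most highly therefore earns nearly the payoff of the best policy *on the realized dataset*.

We complement this with two lower bounds for Gaussian data.

- **The dependence on $K$ and $d$ is optimal.** For small constant $\alpha$ and $K\ge d^2$, every method fails with probability $\Omega(\min\{1,\ln K/\sqrt d\})$ on some instance. So vanishing error is possible exactly when $\ln K=o(\sqrt d)$. By comparison, $\ln K=o(d)$ suffices for $K$ actions fixed in advance.
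- **One policy can force error $\Omega(d^{5/6})$.** An action fixed in advance can be evaluated with error $O(\sqrt d)$. We do not close the gap between the exponents $5/6$ and $7/8$.

Our method starts from an idea of Globus-Harris et al. (2024). A prediction can be trusted to assess policies even if it is far from the truth, provided it is unbiased along the actions they take. Any bias along those actions can be patched, each patch lowers squared error, and so few patches are needed.

Their setting offers fresh samples with which to find the bias, and ours does not. We can split a very small holdout from $D$, leaving a slightly degraded dataset $D'$. But the holdout only tests the actions $\pi_k(D')$, which may be far from $\pi_k(D)$.

We get around this by using the fact that $D'$ and $D$ have nearly the same *distribution*. If a procedure is often biased on $D$, then it is often biased on $D'$. Running it on $D'$ and patching the result then yields a new procedure with smaller expected squared error. This can happen only a limited number of times, so nesting the construction to a random depth gives a procedure that is rarely biased. The algorithm never looks at the actions $\pi_k(D)$ that it ends up evaluating.

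### 1.2 Related Work

The closest work is that of Gupta and Rusmevichientong (2021) and Gupta, Huang, and Rusmevichientong (2024). The first paper obtains best-in-class guarantees for linear programs with relatively few constraints and for regularized policies. The second bounds the bias of its correction for general feasible regions, but its variance bound depends on the stability of the solution, and its uniform guarantees require weak coupling. Our rate is slower than what such structure can give, but needs none of it. Poisson sample sizes are used in this regime by Gupta and Kallus (2022). For the wider problem of evaluating selected decisions, see Andrews et al. (2024) and Bastani et al. (2026).

In statistics, Stein's (1981) risk estimate applies to weakly differentiable estimators, and Bellec and Zhang (2021) control its error through their derivatives. The Gaussian splitting we use is known as sample cloning or data fission (Nemirovski, 2000; Rasines and Young, 2023; Leiner et al., 2025). Oliveira et al. (2024) use it to estimate the *expected* risk of any estimator at a slightly raised noise level, and they bound the effect of raising it. That slightly different amounts of data are indistinguishable also underlies sample amplification (Axelrod et al., 2020). These ideas suffice if one is willing to deploy $\pi_k(D')$ in place of $\pi_k(D)$. Our contribution is to evaluate the decision made on the full data.

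Our patching step and potential function come from Globus-Harris et al. (2024), who build on multicalibration (Hébert-Johnson et al., 2018) and its decision-focused variants (Zhao et al., 2021; Noarov et al., 2023). Sample bounds in that literature, including the optimal ones of Noarov and Roth (2026), need a growing number of independent examples. A related squared-error argument bounds posterior covariances at a randomly chosen noise level (Eldan, 2020), whereas our noise level is given. Our lower bounds use random codes at capacity, as in Polyanskiy et al. (2010). Elder (2016) earlier used codes to make a posterior uncertain about a data-dependent query.

## 2 Preliminaries

The feasible region $\Omega\subseteq[-1,1]^d$ is compact and otherwise arbitrary. Norms are Euclidean unless marked, and all maps are assumed measurable. We consider two kinds of data.

**Definition 1 (Observation Models).**

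- In the *Gaussian model*, $D=Z\sim N(\mu,\Sigma)$. The covariance $\Sigma\preceq I$ is known, and $\mu\in\mathbb R^d$ is arbitrary.
- In the *Poisson model*, $D$ contains $\mathrm{Poisson}(\nu_i)$ observations of each coordinate $i$, where $\nu_i\ge1$ is known. They are drawn from an arbitrary unknown distribution on $[-1,1]$ with mean $\mu_i$. All counts and draws are independent.

Let $R(D)$ be the closed ball of radius $2\sqrt d$ about $Z$ in the Gaussian model, and the cube $[-1,1]^d$ in the Poisson model. This set is convex and has diameter at most $4\sqrt d$. A standard Gaussian vector $g$ satisfies $\Pr[\|g\|>\sqrt d+t]\le e^{-t^2/2}$, so in both models

$$
\Pr[\mu\notin R(D)]\le e^{-d/2}\le 1/d. \tag{1}
$$

### 2.1 Consistency Conditions

We allow a policy to read both the data and a prediction $h\in\mathbb R^d$, and write its action as $\p_{}\pi(D,h)\in\Omega$. An ordinary policy ignores $h$. The *induced policy* $\pi_h\in\arg\max_{a\in\Omega}a\cdot h$ ignores $D$. The *assessed payoff* of an action $a$ is $a\cdot h$.

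**Definition 2 (Consistency).** Fix policies $\pi_1,\dots,\pi_K$, and let

$$
\mathrm{err}(D,h)=\frac1d\max_k\big|\pi_k(D,h)\cdot(h-\mu)\big|.
$$

We say that $h$ is *$\alpha$-consistent on $D$* if $\mathrm{err}(D,h)\le\alpha$.

In the Gaussian model, our upper bounds use only that actions have norm at most $\sqrt d$.

## 3 Consistent Predictions

In this section we construct consistent predictions from a single dataset. Fix $\alpha\in(0,1]$ and set

$$
L=\ln(2Kd),\qquad \tau^2=\frac{256L}{\alpha^2d},\qquad \gamma=\tau^2\sqrt d,\qquad J=\lceil1/\gamma\rceil.
$$

We assume $\gamma\le1$, which implies $\tau\le1$. If $\gamma>1$, the algorithm just returns the center of $R(D)$.

### 3.1 Making Consistent Predictions

The subroutine $\mathrm{Split}(D)$ returns a degraded dataset $D'$ and a noisy label vector $y$.

- In the Gaussian model, draw $g\sim N(0,\Sigma)$. Return $D'=Z+\tau g$ and $y=Z-g/\tau$.
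- In the Poisson model, remove each observation of coordinate $i$ independently with probability $\tau^2/\nu_i$. Let $D'$ be what remains, and let $y_i$ be the sum of the removed observations of coordinate $i$, divided by $\tau^2$.

The label is accurate enough to test $K$ actions, yet removing it barely changes the distribution of the data.

**Lemma 1 (Splitting).** *Let $D$ follow either observation model, and let $(D',y)=\mathrm{Split}(D)$. Then:*

1. *$y$ is independent of $D'$.*
2. *The laws of $D'$ and $D$ are within total variation distance $\gamma/\sqrt2$.*
3. *Every fixed action $a$ satisfies $\Pr[\,|a\cdot(y-\mu)|>\alpha d/8\,]\le 1/(Kd)$.*

The proof is in Appendix A. Our algorithm splits repeatedly, and then spends the labels in reverse order.

> **Algorithm 1: Nested Debiasing**
>
> **Input:** dataset $D$, policies $\pi_1,\dots,\pi_K$, tolerance $\alpha$.
>
> 1. Draw a depth $j$ uniformly from $\{0,\dots,J-1\}$.
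> 2. Set $D_0=D$. For $t=1,\dots,j$, let $(D_t,y_t)=\mathrm{Split}(D_{t-1})$.
> 3. Let $h$ be the center of $R(D_j)$.
> 4. For $t=j,j-1,\dots,1$:
>    - For each $k$, compute $a_k=\pi_k(D_t,h)$ and $\delta_k=a_k\cdot(y_t-h)/d$.
>    - Choose $k$ maximizing $|\delta_k|$. If $|\delta_k|>\alpha/2$, replace $h$ by $h+\delta_ka_k$.
>    - Replace $h$ by its Euclidean projection onto $R(D_{t-1})$.
>
> **Output:** $h$.

The algorithm calls each policy at most $J-1\le\alpha^2\sqrt d/(256L)$ times.

#### 3.1.1 Convergence of Nested Debiasing

Let $H_j(D)$ be the random output at depth $j$. The algorithm is recursive: $H_{j+1}(D)$ splits $D$ into $(D',y)$, runs $H_j$ on $D'$, and applies one more iteration of step 4. We analyze only this outermost split. The deeper datasets need not follow the observation model.

Our potential is squared error, truncated so that we can compare expectations under nearby distributions. Define

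$$
\psi(h)=\min\Big\{\frac{\|h-\mu\|^2}{d},\,16\Big\},\qquad
\rho(D,h)=\min\{\mathrm{err}(D,h),4\}^2\cdot\mathbf 1\{\mathrm{err}(D,h)>\alpha\}.
$$

Both take values in $[0,16]$. Let $\Phi_j=\mathbb E\,\psi(H_j(D))$ and $Q_j=\mathbb E\,\rho(D,H_j(D))$, with expectations over the data and the algorithm.

**Lemma 2 (Inconsistency Reduces Squared Error).** *For every $j\ge0$,*

$$
\Phi_{j+1}\le\Phi_j-\tfrac13Q_j+32\gamma.
$$

*Proof.* Let $(D',y)=\mathrm{Split}(D)$ and $h=H_j(D')$, and let $h^+$ be the final output. Write $a_k=\pi_k(D',h)$. The measured bias decomposes as $\delta_k=e_k+\zeta_k$, where

$$
e_k=a_k\cdot(\mu-h)/d,\qquad \zeta_k=a_k\cdot(y-\mu)/d.
$$

Let $G$ be the event that $\mu\in R(D)\cap R(D')$ and $\max_k|\zeta_k|\le\alpha/8$. The actions $a_k$ depend only on $D'$ and the internal randomness of $H_j$, so they are independent of $y$. By (1), Lemma 1, and a union bound,

$$
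\Pr[G^c]\le\frac1d+\Big(\frac1d+\frac{\gamma}{\sqrt2}\Big)+\frac1d. \tag{2}
$$

Suppose $G$ holds. If the algorithm patches along $a_k$, then $|\zeta_k|\le|\delta_k|/4$. Since $\|a_k\|^2\le d$,

$$
\frac{\|h+\delta_ka_k-\mu\|^2-\|h-\mu\|^2}{d}
\le-2\delta_ke_k+\delta_k^2
=-\delta_k^2+2\delta_k\zeta_k
\le-\frac{\delta_k^2}{2}.
$$

So a patch never increases squared error.

Now let $E=\mathrm{err}(D',h)=\max_k|e_k|$. If $E>\alpha$, then $\max_k|\delta_k|\ge7E/8>\alpha/2$. A patch therefore occurs, and the decrease above is at least $\frac12(7E/8)^2\ge E^2/3$.

The projection cannot increase the distance to $\mu$, because $\mu\in R(D)$. Also, both $h$ and $\mu$ lie in $R(D')$, so the truncations in $\psi(h)$ and $\rho(D',h)$ have no effect. Hence on $G$,

$$
\psi(h^+)\le\psi(h)-\tfrac13\rho(D',h).
$$

Off $G$, the left side exceeds the right by at most $16+16/3=64/3$.

For any dataset $S$, define

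$$
F(S)=\mathbb E\big[\psi(H_j(S))-\tfrac13\rho(S,H_j(S))\big],
$$

where the expectation is over the randomness of $H_j$ alone. Then $F$ takes values in an interval of length $64/3$, and $\mathbb E F(D)=\Phi_j-Q_j/3$. Using part 2 of Lemma 1 and (2),

$$
\Phi_{j+1}\le\mathbb EF(D')+\frac{64}3\Pr[G^c]
\le\Phi_j-\frac{Q_j}3+\frac{64}3\Big(\sqrt2\,\gamma+\frac3d\Big).
$$

Since $\gamma\ge256\ln2/\sqrt d$, the expression in parentheses is at most $3\gamma/2$. ∎

Summing over depths gives our main result.

**Theorem 1.** *Fix either observation model, any feasible region, any $K$ policies, and any $\alpha\in(0,1]$. The output $h$ of Algorithm 1 satisfies*

$$
\Pr[\mathrm{err}(D,h)>\alpha]\le\frac{144\gamma}{\alpha^2}=O\Big(\frac{L}{\alpha^4\sqrt d}\Big).
$$

*With $\alpha=\min\{1,\,4(L/\sqrt d)^{1/4}\}$, it calls each policy $O(d^{1/4})$ times and satisfies*

$$
\mathbb E\max_k\big|\pi_k(D,h)\cdot(h-\mu)\big|=O\big(d^{7/8}L^{1/4}\big).
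$$

*All implied constants are universal.*

The proof is in Appendix A. The number $K$ enters only through the union bound in (2). The theorem therefore also covers infinite families that produce at most $K$ distinct actions on each input.

### 3.2 Using Consistent Predictions

As in Globus-Harris et al. (2024), consistency gives two ways to ensemble. We can follow the policy with the highest assessed payoff, or we can optimize the prediction directly.

**Corollary 1 (Ensembling).** *Suppose $h$ is $\alpha$-consistent on $D$, and let $a_k=\pi_k(D,h)$. If $\hat a$ maximizes $a\cdot h$ among $a_1,\dots,a_K$, then*

$$
|\hat a\cdot h-\hat a\cdot\mu|\le\alpha d
\qquad\text{and}\qquad
\hat a\cdot\mu\ge\max_ka_k\cdot\mu-2\alpha d.
$$

*If the induced policy is one of the $K$ policies, we may take $\hat a=\pi_h$.*

*Proof.* The first claim follows from Definition 2. For every $k$, we have $\hat a\cdot\mu\ge\hat a\cdot h-\alpha d\ge a_k\cdot h-\alpha d\ge a_k\cdot\mu-2\alpha d$. ∎

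We can also estimate the realized loss of arbitrary estimators, including discontinuous ones to which Stein's formula does not apply.

**Corollary 2 (Loss Estimation).** *In the Gaussian model, fix any $f_1,\dots,f_K:\mathbb R^d\to\mathbb R^d$, and let $\ell_k=\|f_k(Z)-\mu\|^2$. One run of Algorithm 1 yields estimates $\hat\ell_k$ such that, with probability $1-O(L/(\alpha^4\sqrt d))$,*

$$
|\hat\ell_k-\ell_k|\le\alpha(\ell_k+6d)\quad\text{for all }k.
$$

The proof is in Appendix A.

## 4 Lower Bounds

This section describes what no method can do, even with unlimited computation and full knowledge of the policies. We work in the Gaussian model with $\Sigma=I$, and use policies that depend only on $Z$. Throughout, $\kappa>0$ is a universal constant and $d$ is sufficiently large.

### 4.1 Many Policies

Suppose $\mu$ is a word from a random code whose rate equals the capacity of the noise channel. With probability of order $\ln K/\sqrt d$, it cannot be decoded but is among the $K$ most likely words. Each policy bets on one of those words.

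**Theorem 2.** *Let $\Omega=\{-1,1\}^d$ and $K\ge d^2$. There are $K$ policies such that, for every possibly randomized rule $\hat a(Z)\in\Omega$, some $\mu$ satisfies*

$$
\Pr\Big[\hat a(Z)\cdot\mu<\max_k\pi_k(Z)\cdot\mu-\frac d{60}\Big]\ge\kappa\min\Big\{1,\frac{\ln K}{\sqrt d}\Big\}.
$$

If all $K$ payoffs could be estimated within $d/120$, then following the largest estimate would lose at most $d/60$. Theorems 1 and 2 therefore give a sharp characterization.

**Corollary 3.** *Fix $\alpha\in(0,1/120]$. For $K\ge d^2$, the minimax probability of misjudging some policy's payoff by more than $\alpha d$ is $\Theta_\alpha(\min\{1,\ln K/\sqrt d\})$. For any sequence $K=K(d)$, the following are equivalent in the worst case over instances:*

1. *All $K$ payoffs can be estimated with error $o(d)$, with probability tending to one.*
2. *The best realized payoff can be attained up to $o(d)$, with probability tending to one.*
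3. *$\ln K=o(\sqrt d)$.*

### 4.2 A Single Policy

A single policy can also be hard to evaluate. We build $\mu$ from many independent blocks. The policy finds a block with two plausible but very different explanations, and bets on one of them.

**Theorem 3.** *Let $\Omega=[-1,1]^d$ and $\alpha\in(0,1/16]$. There is a policy $\pi$ such that, for every possibly randomized estimator $v(Z)$, some $\mu$ satisfies*

$$
\Pr\big[\,|v(Z)-\pi(Z)\cdot\mu|\ge\alpha d\,\big]\ge\kappa\min\Big\{1,\frac1{\alpha^3\sqrt d}\Big\}.
$$

*In particular, the minimax expected error is $\Omega(d^{5/6})$.*

The proofs of Theorems 2 and 3 are in Appendix A.

## 5 Discussion of Limitations

We have determined when the normalized error can vanish, but not its exact rate. The upper and lower bounds on the failure probability scale as $\alpha^{-4}$ and $\alpha^{-3}$, which leaves the error exponent between $5/6$ and $7/8$. Our lower bounds use Gaussian data and specially constructed policies, so familiar policy classes may be easier. The upper bound needs a known Gaussian covariance or known Poisson rates, and it does not cover a fixed number of draws from an unknown distribution. Finally, the constants are large and we have run no experiments, so we make no claim about practical performance.

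## A Proofs

**Proof of Lemma 1.** For part 2, Pinsker's inequality shows that it suffices to bound the KL divergence of $D'$ from $D$ by $d\tau^4=\gamma^2$. For part 3, note that

$$
2\exp(-\alpha^2d\tau^2/256)=2e^{-L}=1/(Kd).
$$

*Gaussian model.* The vectors $Z+\tau g$ and $Z-g/\tau$ are jointly Gaussian with cross-covariance $\Sigma-\Sigma=0$, so they are independent. The divergence of $N(\mu,(1+\tau^2)\Sigma)$ from $N(\mu,\Sigma)$ is at most

$$
\frac d2\big(\tau^2-\ln(1+\tau^2)\big)\le\frac{d\tau^4}4.
$$

If $\|a\|^2\le d$, then $a\cdot(y-\mu)$ is a centered Gaussian with variance at most $(1+\tau^{-2})d\le2d/\tau^2$. It exceeds $\alpha d/8$ in absolute value with probability at most $2\exp(-\alpha^2d\tau^2/256)$.

*Poisson model.* By Poisson thinning, the retained and removed observations are independent. Their counts for coordinate $i$ have means $\nu_i-\tau^2$ and $\tau^2$. Given the counts, the observations have their original distribution, so only the counts contribute to the divergence. The divergence of $\mathrm{Poisson}(u)$ from $\mathrm{Poisson}(v)$ is $u\ln(u/v)-u+v\le(u-v)^2/v$. The total is therefore at most $\sum_i\tau^4/\nu_i\le d\tau^4$.

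Let $S=\tau^2a\cdot(y-\mu)$, and let $X_i$ denote one observation of coordinate $i$. For $|t|\le1$,

$$
\ln\mathbb Ee^{tS}=\tau^2\sum_i\mathbb E\big[e^{ta_iX_i}-1-ta_iX_i\big]\le d\tau^2t^2.
$$

Markov's inequality with $t=\pm\alpha/16$ gives $\Pr[|S|>\alpha d\tau^2/8]\le2\exp(-\alpha^2d\tau^2/256)$. ∎

**Proof of Theorem 1.** The first claim is trivial if $\gamma>1$. Otherwise, sum Lemma 2 over $j=0,\dots,J-1$. Since $\Phi_0\le16$ and $\Phi_J\ge0$,

$$
\mathbb E\,\rho(D,h)=\frac1J\sum_{j=0}^{J-1}Q_j\le\frac{48}J+96\gamma\le144\gamma.
$$

The first claim follows because $\rho(D,h)\ge\alpha^2$ whenever $\mathrm{err}(D,h)>\alpha$.

For the second claim, first suppose $4(L/\sqrt d)^{1/4}>1$. Then $\gamma>1$, the output is the center of $R(D)$, and $\mathbb E\,\mathrm{err}(D,h)\le\mathbb E\|h-\mu\|/\sqrt d\le1$. This is within the claimed bound.

Otherwise $\gamma=\alpha^2$, so $J=O(d^{1/4})$. Pointwise,

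$$
\mathrm{err}\le\alpha+\rho/\alpha+(\mathrm{err}-4)_+.
$$

The last term vanishes in the Poisson model. In the Gaussian model, $\mathrm{err}\le2+\|Z-\mu\|/\sqrt d$, so the last term has expectation at most $\int_1^\infty e^{-ds^2/2}\,ds\le1/d$. Thus $\mathbb E\,\mathrm{err}\le145\alpha+1/d$. Multiplying by $d$ completes the proof. ∎

**Proof of Corollary 2.** Let $r_k(z)=f_k(z)-z$. Run Algorithm 1 with the policies $\pi_k(z)=\sqrt d\,r_k(z)/\|r_k(z)\|$, taken to be zero when $r_k(z)=0$. Writing $r_k=r_k(Z)$, set

$$
\hat\ell_k=\|r_k\|^2+2r_k\cdot(Z-h)+\operatorname{tr}\Sigma.
$$

Expanding $\ell_k=\|r_k+Z-\mu\|^2$ gives

$$
\hat\ell_k-\ell_k=2r_k\cdot(\mu-h)+\big(\operatorname{tr}\Sigma-\|Z-\mu\|^2\big).
$$

By Chebyshev's inequality, the term in parentheses has absolute value at most $\alpha d$ except with probability $2/(\alpha^2d)$. On that event $\|Z-\mu\|\le2\sqrt d$, so $\|r_k\|\le\sqrt{\ell_k}+2\sqrt d$. If $h$ is also $\alpha$-consistent, then

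$$
|2r_k\cdot(\mu-h)|\le2\alpha\sqrt d\,\|r_k\|\le\alpha\ell_k+5\alpha d.
$$

Theorem 1 bounds the remaining failure probability. ∎

**Random codes.** Both lower bounds use the following construction. For an even integer $n\ge16$, let $M=2^{n/2}$. A *random code* consists of $M$ independent words $c_1,\dots,c_M\sim N(0,I_n)$. Let $\varphi$ and $q$ be the densities of $N(0,I_n)$ and $N(0,2I_n)$, and define

$$
w_m(z)=\frac{\varphi(z-c_m)}{M\,q(z)}=\exp\Big(\frac{\|z\|^2}4-\frac{\|z-c_m\|^2}2\Big).
$$

**Lemma 3.** *Draw a random code, a uniform index $m^*$, and $z=c_{m^*}+\xi$ with independent noise $\xi\sim N(0,I_n)$. Then:*

1. *$\mathbb E\big[\sum_{m\ne m^*}w_m(z)\,\big|\,m^*,c_{m^*},z\big]\le1$.*
2. *Every interval $A\subseteq[-\sqrt n,\sqrt n]$ satisfies $\Pr[\ln w_{m^*}(z)\in A]\ge|A|/(40\sqrt n)$.*

*Proof.* The other words are independent of $(c_{m^*},z)$, and $\mathbb E_c\,\varphi(z-c)=q(z)$ for $c\sim N(0,I_n)$. Each summand therefore has conditional mean $1/M$, which proves part 1.

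For part 2, write

$$
\ln w_{m^*}(z)=\tfrac12\big(z/\sqrt2+\xi\big)\cdot\big(z/\sqrt2-\xi\big).
$$

The two factors are uncorrelated and jointly Gaussian, with coordinate variances $2+\sqrt2$ and $2-\sqrt2$. So $\ln w_{m^*}(z)=U\cdot V/\sqrt2$ for independent standard Gaussian vectors $U,V$.

By Chebyshev's inequality, $\|U\|^2\in[n/2,3n/2]$ with probability at least $1/2$. Given such a $U$, the variable is a centered Gaussian with variance in $[n/4,3n/4]$. Its density on $[-\sqrt n,\sqrt n]$ is at least $e^{-2}/\sqrt{3\pi n/2}\ge1/(20\sqrt n)$. ∎

**Proof of Theorem 2.** Let $n$ be the largest even integer at most $d$. If a coordinate is left over, give it mean zero and ignore it. Draw a random code, and let $\mu=c_{m^*}$ for a uniform index $m^*$. Policy $k$ plays the sign vector of the word with the $k$-th largest weight $w_m(Z)$, with repeats if $K>M$.

For each code, fix a deterministic rule $\hat a$ that minimizes the failure probability under this prior. Randomization cannot improve on it. It suffices to bound its failure probability from below, on average over codes.

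Say that an action $a$ *fits* a word $c$ if $a\cdot c\ge\|c\|_1-n/50$. The shortfall $\|c\|_1-a\cdot c$ is twice the sum of the negative parts of the numbers $a_ic_i$. For fixed $a$, Markov's inequality applied to $\exp(-4(\|c\|_1-a\cdot c))$ gives

$$
\Pr_c[a\text{ fits }c]\le e^{4n/50}\Big(\frac12+\frac1{8\sqrt{2\pi}}\Big)^n\le0.6^n.
$$

Call the code *good* if no action fits five words. The code fails to be good with probability at most $2^n(M\cdot0.6^n)^5\le0.9^n$.

Let $\Lambda=\min\{\ln K,\sqrt n\}$, and let $G$ be the event that $\ln w_{m^*}(Z)\in[-2\Lambda/3,-\Lambda/3]$. By Lemma 3, $\Pr[G]\ge\Lambda/(120\sqrt n)$. We remove two small parts of $G$.

First, suppose $G$ holds and $m^*$ is not among the top $K$ indices. Then the other weights sum to at least $Ke^{-2\Lambda/3}\ge e^{\Lambda/3}$. By Lemma 3 and Markov's inequality, this has probability at most $e^{-\Lambda/3}$.

Second, fix a good code. The joint density of $(m^*,Z)$ at $(m,z)$ is $q(z)w_m(z)$, so

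$$
\Pr[G,\ \hat a(Z)\text{ fits }\mu]
\le\int q(z)\sum_me^{-\Lambda/3}\,\mathbf 1\{\hat a(z)\text{ fits }c_m\}\,dz
\le4e^{-\Lambda/3}.
$$

On the rest of $G$, some policy earns $\|\mu\|_1$, while $\hat a$ earns less than $\|\mu\|_1-n/50\le\|\mu\|_1-d/60$. The failure probability is therefore at least

$$
\frac{\Lambda}{120\sqrt n}-5e^{-\Lambda/3}-0.9^n.
$$

For large $d$ we have $\Lambda\ge2\ln d$, so $e^{-\Lambda/3}\le d^{-2/3}$. The bound is then at least $\Lambda/(240\sqrt n)$. ∎

**Proof of Theorem 3.** We may assume $\alpha\ge d^{-1/6}$, since that case implies the result for smaller $\alpha$. Let $B$ be the largest power of two at most $1/(256\alpha^2)$. Let $n$ be the largest even integer at most $d/B$. Then

$$
B>\frac1{512\alpha^2}\qquad\text{and}\qquad n\ge\frac d{2B}\ge128\,d^{2/3}.
$$

*One block.* Given a code in $\mathbb R^n$, draw $\theta$ from $N(0,I_n)$ with probability $1/2$, and uniformly from the code otherwise. We observe $z\sim N(\theta,I_n)$.

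Let $W=\sum_mw_m(z)$. The posterior of $\theta$ puts mass $w_m(z)/(1+W)$ on each word $c_m$. It puts the remaining mass $1/(1+W)$ on the distribution $N(z/2,I_n/2)$.

Call $z$ *contested* if some index $m$ satisfies

$$
1\le w_m(z)\le e,\qquad \|c_m-z/2\|_1\ge n/4,\qquad \sum_{m'\ne m}w_{m'}(z)\le2.
$$

Suppose the code is random and $\theta=c_{m^*}$. We check the three conditions for $m=m^*$.

- The first holds with probability at least $1/(40\sqrt n)$, by Lemma 3.
- The vector $c_{m^*}-z/2$ has law $N(0,I_n/2)$, so its $\ell_1$ norm has mean $n/\sqrt\pi$. By Gaussian concentration, the second fails with probability at most $e^{-n/12}$.
- Given $(m^*,c_{m^*},z)$, the third holds with probability at least $1/2$, by Lemma 3 and Markov's inequality.

For large $n$ we can therefore fix a code for which

$$
\Pr[z\text{ is contested}]\ge\frac14\Big(\frac1{40\sqrt n}-e^{-n/12}\Big)\ge\frac1{200\sqrt n}.
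$$

For contested $z$, take the first qualifying index $m$, and let $s(z)$ be the sign vector of $c_m-z/2$. Since $1+W<6$, the word $c_m$ and the Gaussian component each have posterior mass at least $1/6$. Writing $s=s(z)$, we obtain

$$
\Pr\big[s\cdot\theta\ge s\cdot z/2+n/4\,\big|\,z\big]\ge\tfrac16,
\qquad
\Pr\big[s\cdot\theta\le s\cdot z/2\,\big|\,z\big]\ge\tfrac1{12}.
$$

So any estimate of $s\cdot\theta$ errs by at least $n/8$ with posterior probability at least $1/12$.

*Many blocks.* Draw $\theta_1,\dots,\theta_B$ independently from this prior. Let $r_1,\dots,r_B\in\{-1,1\}^B$ be the rows of a Hadamard matrix, and set

$$
\mu=B^{-1/2}\sum_{b=1}^Br_b\otimes\theta_b,
$$

padded with zeros to length $d$. After an orthogonal change of basis, $Z$ consists of independent observations $z_b\sim N(\theta_b,I_n)$, together with pure noise in the padding.

The policy finds the first $b$ for which $z_b$ is contested and plays $r_b\otimes s(z_b)$, padded with zeros. If no block is contested, it plays zero. When a block is found, the payoff is $\sqrt B\,s(z_b)\cdot\theta_b$.

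By independence, the posterior of $\theta_b$ given $Z$ is its posterior given $z_b$. So whenever a block is contested, with posterior probability at least $1/12$ any estimator errs by at least

$$
\frac{\sqrt B\,n}8\ge\frac d{16\sqrt B}\ge\alpha d.
$$

Some block is contested with probability at least

$$
1-\exp\Big(-\frac B{200\sqrt n}\Big)\ge\frac12\min\Big\{1,\frac{B^{3/2}}{200\sqrt d}\Big\}.
$$

Since $B>1/(512\alpha^2)$, the claimed bound holds on average over the prior, and hence for some $\mu$. Taking $\alpha=d^{-1/6}$ gives the statement about expected error. ∎
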